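# Balanced Collaborative PAC Learning for Every Coalition via Holdout Doubling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the samples of a collaborative PAC learner are divided among its $k$ players. Chen, Zhang and Zhou [6] asked whether the division can be balanced at no cost in sample complexity, and what the optimal trade-off is. We answer both questions through a stronger guarantee. Our algorithm learns one classifier that is accurate for all players, and simultaneously for every set $S$ of players it draws only
$$O\Big(\frac{\Lambda(|S|)\,d_S+|S|\ln(k/\delta)}{\epsilon}\Big)$$
samples from $S$. Here $d_S$ is the VC dimension of the class on the domains of the members of $S$, and $\Lambda(s)$ is at most $\ln(2k)$ and nearly logarithmic in $s$. Thus, apart from the additive term, no coalition pays more than a logarithmic factor over the cost of learning on its own. We prove the analogous theorem for agnostic learning with any bounded loss. For personalized learning we show that the $j$-th most queried player need only supply $O((d/j+\ln(k/\delta))/\epsilon)$ samples, for all $j$ at once, and that the term $d/(j\epsilon)$ is optimal for every class of VC dimension $d$.

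## 1 Introduction

This paper concerns the collaborative PAC learning model of Blum et al. [4]. There is a class $\mathcal F$ of binary functions on an instance space $\mathcal X$, an unknown target $f^*\in\mathcal F$, and $k$ players with unknown distributions $D_1,\dots,D_k$. The learner adaptively requests labeled samples from the players. With probability $1-\delta$ it must return a function $g$, not necessarily in $\mathcal F$, such that $\mathrm{err}_{D_i}(g)=\Pr_{x\sim D_i}[g(x)\ne f^*(x)]\le\epsilon$ for every $i$. In the *personalized* variant it may return a different function to each player.

For motivation, consider hospitals that train a common diagnostic model and pay for their own labeled records. A small total cost does not make this project attractive to all of them. A specialized clinic, or a group of similar hospitals, may face a much simpler problem than the consortium does. Such a group has a reason to leave if it is asked for far more records than it would need by itself.

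We call the number $n_i$ of samples drawn from player $i$ its *load*. A *coalition* is a nonempty set $S\subseteq[k]$, and its load is $n(S)=\sum_{i\in S}n_i$. For a class of VC dimension $d$, Chen, Zhang and Zhou [6] achieved $n([k])=O((d+k)\ln(k/\delta)/\epsilon)$. They noted that the *balance ratio* $\max_i n_i\big/\frac1k n([k])$ of their algorithms can be $\Omega(k)$. They asked whether it can be improved at the same sample complexity, and how the two quantities trade off.

**Our Results.** Suppose that $D_i$ is supported on a domain $\mathcal X_i\subseteq\mathcal X$. Let $d_S$ be the VC dimension of $\mathcal F$ on $\bigcup_{i\in S}\mathcal X_i$, or $1$ if that dimension is zero. Write $d_i=d_{\{i\}}$ and $d=d_{[k]}$. For example, if $\mathcal F$ consists of homogeneous halfspaces and the domains are subspaces, then $d_S$ is the dimension of their sum. The model of [4, 6] is the case $\mathcal X_i=\mathcal X$. Define
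$$\Lambda(s)=\min\big\{\ln(2k),\ \ln(2s)\,(\ln\ln(16s))^2\big\}.$$
Throughout, $k\ge2$, $\epsilon\le1/8$ and $\delta\le1/5$. Hidden constants are universal, and we make the usual measurability assumptions.

Our main result (Theorem 7) is an algorithm that, with probability $1-\delta$, is accurate for all players and satisfies
$$n(S)=O\Big(\frac{\Lambda(|S|)\,d_S+|S|\ln(k/\delta)}{\epsilon}\Big)\qquad\text{for all coalitions } S .$$
It is told only $d_1,\dots,d_k$, and it accesses $\mathcal F$ only by asking for a function consistent with a sample. The theorem has the following consequences.

- *Coalitions.* For every class and every choice of domains, each coalition pays at most $O(\Lambda(|S|))$ times its optimal stand-alone sample complexity, plus $O(\ln(k/\delta)/\epsilon)$ per member (Corollary 10). In the language of cooperative games, the loads form an approximate core allocation.
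- *Balance.* The total load is $O((d\ln k+k\ln(k/\delta))/\epsilon)$, which is within the bound of [6], while player $i$ supplies only $O((d_i+\ln(k/\delta))/\epsilon)$ samples. For every budget $m$ above this total, the optimal balance ratio is $\Theta(1+kd/(\epsilon m))$ (Corollary 11). This answers the two questions of [6].
- *Other norms.* For every fixed $p>1$, the load vector has $\ell_p$ norm $O_p((d+k^{1/p}\ln(k/\delta))/\epsilon)$. The dimension term then carries no factor $\ln k$.

The natural approaches do not give such a guarantee. Multiplicative weights starts from the uniform mixture, so it takes about $d/(k\epsilon)$ samples even from a player with $d_i=1$. Taking $d_i/\epsilon$ samples from each player charges $s$ players with a common domain $s$ times for the same dimension.

Our algorithm doubles a player's training set only after its holdout set has revealed enough overfitting. The total overfitting available inside a coalition is limited by the dimension of that coalition, whatever the other players do. One local rule therefore controls all $2^k-1$ coalitions. A direct use of this rule gives the agnostic version of the result, with $\epsilon^2$ in place of $\epsilon$ (Theorem 4). The realizable rate $1/\epsilon$, with no factor $\ln(1/\epsilon)$, needs a recursive construction.

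For personalized learning we get a sharper statement: every coalition has a member whose load is $O((d_S/|S|+\ln(k/\delta))/\epsilon)$ (Theorem 8). On the lower bound side, the resulting term $d/(j\epsilon)$ for the $j$-th largest load cannot be improved for any class (Theorem 9). We do not prove that the factor $\Lambda$ is necessary.

**Related Work.** Earlier work on this model bounds the total load. The realizable case is treated in [4, 6, 14]. The agnostic case was studied by Haghtalab et al. [11], and Peng [15] and Zhang et al. [20] obtained nearly optimal totals for VC classes. For $S=[k]$, Theorem 4 gives $O((d\ln k+k\ln(k/\delta))/\epsilon^2)$, the expression proposed in Problem 1 of Awasthi et al. [2], without the additional factors of [15, 20]. A lower bound of $\Omega(d\ln k/\epsilon)$ is stated in [6]. We do not rely on it, since [2] lists the necessity of a $d\ln k$ term as open.

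Blum et al. [3] and Procaccia et al. [16] show that equilibria of sample contribution games may fail to exist or may be very inefficient. The latter also approximate the cheapest allocation when the marginals are known. Individual rationality in active learning is studied in [7], and stable coalitions in model-sharing games in [8]. We know of no earlier guarantee for all coalitions with unknown distributions and a general VC class.

Several ingredients come from earlier work. Doubling the attention paid to a badly served player is the update of [6, 14]. Growing and reusing per-player training sets appears in [12, 20]. Reusing a holdout set while revealing only threshold crossings is an idea of adaptive data analysis [5, 9]. Our recursion is inspired by Simon [18] and Hanneke [13], and moments of the pointwise error probability are used in [1, 17]. Retiring satisfied players in personalized learning is due to [4]. Our lower bounds adapt the instance of Ehrenfeucht et al. [10].

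## 2 The Basic Algorithm

We first describe a sampling subroutine, called a *monitor*, and then use it for agnostic learning. A monitor watches a sequence of hypotheses $h_1,\dots,h_T$ and decides how many samples each player supplies. Player $i$ has a loss $\phi_i(h,z)\in[0,1]$. We write $\phi_i(h,Z)$ for its average on a sample $Z$ and $\phi_i(h,D_i)$ for its expectation.

> **Algorithm 1: Monitor**
>
> Parameters: a number of rounds $T$, a tolerance $a>0$, losses $\phi_i$, sizes $m_{i,\ell}$ for levels $1\le\ell\le K_i\le K$, and positive weights $\omega_1,\dots,\omega_K$ of sum at most $1$.
>
> 1. Place each player $i$ at level $K_i$. Whenever $i$ enters a level $\ell$, set its counter to $0$, and draw from $D_i$ a fresh training set $Z_{i,\ell}$ and a fresh holdout set $Z'_{i,\ell}$, each of size $m_{i,\ell}$.
> 2. For $t=1,\dots,T$, receive $h_t$ and do the following for each player $i$, at its current level $\ell$.
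>    - Add $\frac1a\big(\mathrm{gap}_{i,\ell}(h_t)-a\big)_+$ to its counter, where $\mathrm{gap}_{i,\ell}(h)=\phi_i(h,Z'_{i,\ell})-\phi_i(h,Z_{i,\ell})$.
>    - If the counter exceeds $\omega_\ell T$, declare round $t$ *void* for $i$ and move $i$ to level $\ell-1$. A player that leaves level $1$ *drops out* and is ignored afterwards.

The caller may choose $h_t$ using the training sets, the moves made so far, and randomness independent of the monitor's samples. It does not see the holdout sets or the counters. In the analysis we imagine that the samples of all levels are generated in advance. Let $Z_i^{(t)}$ be the training set of player $i$ at the start of round $t$.

The first lemma says that the hypotheses generalize on average, for every player.

**Lemma 1.** *Suppose that all sizes are at least $b$. Let $(\kappa,\gamma)$ be either $(1,e^{-2a^2b})$ or $(\frac12,e^{-ab/4})$. With probability at least $1-kK\gamma$, every player $i$ that does not drop out satisfies*
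$$\sum_{t\text{ not void for }i}\big(\kappa\,\phi_i(h_t,D_i)-\phi_i(h_t,Z_i^{(t)})\big)\le3aT .$$

*Proof.* Fix $i$ and $\ell$. Consider the modified run in which $i$ never leaves level $\ell$ after entering it. Its hypotheses do not depend on $Z'_{i,\ell}$. Condition on all other randomness, and let $g_1,g_2,\dots$ be the hypotheses of this run while $i$ is at level $\ell$. Let $j$ be the first index, if there is one, with
$$\sum_{s\le j}\big(\kappa\,\phi_i(g_s,D_i)-\phi_i(g_s,Z_{i,\ell})-2a\big)>a\,\omega_\ell T. \tag{1}$$

The function $\psi=\frac1j\sum_{s\le j}\phi_i(g_s,\cdot)$ is now fixed. Except with probability $\gamma$, we have $\psi(Z'_{i,\ell})\ge\kappa\psi(D_i)-a$. For $\kappa=1$ this is Hoeffding's inequality. For $\kappa=\frac12$, a failure requires both $\psi(D_i)>2a$ and $\psi(Z'_{i,\ell})<\psi(D_i)/2$, so the Chernoff bound applies. When the inequality holds, (1) implies that the counter exceeds $\omega_\ell T$ after $g_j$.

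The real run agrees with the modified run until $i$ leaves level $\ell$. Hence its non-void rounds at this level use a prefix of $g_1,g_2,\dots$ of length less than $j$. By the minimality of $j$, the sum in (1) over that prefix is at most $a\omega_\ell T$. The same is true if there is no such $j$. Take a union bound over $(i,\ell)$ and add over the levels. The thresholds contribute at most $aT$, and the terms $2a$ contribute at most $2aT$. ∎

We turn to the loads. Let $S\mapsto c_S>0$ be monotone under inclusion. We call a run *$c$-bounded* if in every round, for every coalition $V$ of players still in the monitor,
$$\sum_{i\in V}m_{i,\ell_i}\big(\mathrm{gap}_{i,\ell_i}(h)-a\big)\le a\,c_V, \tag{2}$$
where $h=h_t$ and the $\ell_i$ are the current levels.

**Lemma 2.** *In a $c$-bounded run, every coalition $S$ satisfies*
$$\sum_{i\in S}\ \sum_{\ell:\ i\text{ left level }\ell}\omega_\ell\, m_{i,\ell}\le c_S .$$

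*Proof.* Weight each counter increment by the current size of its player. In a given round, apply (2) to the members of $S$ whose increment is positive. The weighted increments in $S$ then sum to at most $c_S$ in that round, and to at most $Tc_S$ overall. To leave level $\ell$, player $i$ must collect weighted increments exceeding $\omega_\ell Tm_{i,\ell}$ at that level. ∎

Given the numbers $c_i=c_{\{i\}}$ and a floor $b\ge1$, we define the *standard levels* by
$$K=\lceil\log_2k\rceil+1,\qquad N_i=\max\{b,4c_i\},\qquad m_{i,\ell}=\lceil2^{1-\ell}N_i\rceil,\qquad \omega_\ell=\frac1{2K}+\frac1{8\ell\ln^2(\ell+1)} .$$
Here $K_i$ is the largest $\ell\le K$ with $2^{1-\ell}N_i\ge b$. The weights decrease with $\ell$, and $\omega_1>1/4$. Their sum is at most $1$, since $\sum_{\ell\ge1}1/(\ell\ln^2(\ell+1))<4$. Thus more evidence is required for a doubling when the player is close to its largest size.

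**Lemma 3.** *In a $c$-bounded run with the standard levels, nobody drops out, and the monitor draws $O(\Lambda(|S|)c_S+|S|b)$ samples from every coalition $S$.*

*Proof.* Since $\omega_1m_{i,1}>c_i$, Lemma 2 for $\{i\}$ shows that $i$ does not drop out. Let $\ell_i$ be its final level and put $x_i=2^{1-\ell_i}N_i$. Summing a geometric series, its load is at most $8x_i$.

The members of $S$ with $x_i<2b$ contribute at most $2b|S|$ to $\sum_{i\in S}x_i$. Every other member has $N_i=4c_i\le4c_S$. Among these, the ones with $2^{\ell_i-1}\ge|S|$ contribute at most $4c_S$ in total.

For each remaining member, $\ell_i+1\le J:=\lceil\log_2|S|\rceil+1\le K$ and $x_i/2\ge b$. So its level $\ell_i+1$ exists, and it has left that level. By Lemma 2 these members contribute at most $2c_S/\omega_J$. Finally,
$$1/\omega_J\le\min\{2K,\ 8J\ln^2(J+1)\}=O(\Lambda(|S|)).\qquad∎$$

We now consider agnostic learning. The $D_i$ are arbitrary distributions over labeled examples, $\phi(h,z)\in[0,1]$ is any loss, and $\mathrm{OPT}=\inf_{f\in\mathcal F}\max_i\phi(f,D_i)$. Let $r_S\ge1$ be monotone in $S$ and satisfy
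$$\mathbb E_\sigma\sup_{h\in\mathcal F}\sum_{j=1}^M\sigma_j\phi(h,z_j)\le\sqrt{r_SM}$$
for all $M$ and all examples $z_1,\dots,z_M$ from the domains of $S$, where the $\sigma_j$ are independent uniform signs. For the zero-one loss we may take $r_S=O(d_S)$ (Proposition 14). We assume that empirical minima are attained, as they are for that loss.

> **Algorithm 2: BasicDoubling**
>
> 1. Let $a=\epsilon/6$, $T=\lceil K/a\rceil$, $\lambda=\ln(8kK/\delta)$, $b=4\lambda/a^2$ and $c_i=2r_{\{i\}}/a^2$.
> 2. Run a monitor with the standard levels and $\phi_i=\phi$. In round $t$, give it a minimizer $h_t\in\mathcal F$ of $\max_i\phi(h,Z_i^{(t)})$.
> 3. Return the randomized predictor that uses a uniformly random one of $h_1,\dots,h_T$.

**Theorem 4.** *With probability at least $1-\delta$, Algorithm 2 satisfies both of the following.*

1. *Its output has expected loss at most $\mathrm{OPT}+\epsilon$ on every $D_i$.*
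2. *Every coalition $S$ has load $O\big((\Lambda(|S|)\,r_S+|S|\ln(k/\delta))/\epsilon^2\big)$.*

*Proof.* Fix a coalition $V$ and levels $(\ell_i)_{i\in V}$. Put $M=\sum_{i\in V}m_{i,\ell_i}\ge b|V|$ and $G=\sup_h\sum_{i\in V}m_{i,\ell_i}\mathrm{gap}_{i,\ell_i}(h)$. By symmetrization, $\mathbb EG\le2\sqrt{r_VM}$. Each of the $2M$ samples changes $G$ by at most $1$. By McDiarmid's inequality, except with probability $e^{-\lambda|V|}$,
$$G\le2\sqrt{r_VM}+\sqrt{M\lambda|V|}\le\Big(\frac{aM}2+\frac{2r_V}a\Big)+\frac{aM}2 .$$
This gives (2) for every $h$, with $c_V=2r_V/a^2$. There are at most $(kK)^v$ choices of a coalition of size $v$ with its levels. The run is therefore $c$-bounded except with probability $\sum_{v\ge1}(\delta/8)^v\le\delta/7$. Lemma 3 gives the second property, and shows that nobody drops out.

Fix $f\in\mathcal F$ with $\max_i\phi(f,D_i)\le\mathrm{OPT}+a$. By Hoeffding's inequality, except with probability $\delta/8$, its loss on every training set is at most $\mathrm{OPT}+2a$. Then $\phi(h_t,Z_i^{(t)})\le\mathrm{OPT}+2a$ for all $i$ and $t$. The conclusion of Lemma 1 with $\kappa=1$ fails with probability at most $\delta/8$. Each player has at most $K\le aT$ void rounds, so
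$$\frac1T\sum_t\phi(h_t,D_i)\le(\mathrm{OPT}+2a)+3a+a=\mathrm{OPT}+\epsilon.\qquad∎$$

## 3 The Realizable Rate via a Tree of Monitors

We return to the realizable case. A single monitor with consistent hypotheses would lose a factor $\ln(1/\epsilon)$. In [6] this factor is avoided by calling an optimal PAC learner on fresh samples in every round. We must reuse samples to keep the loads small. Moreover, the levels of the players outside a coalition depend on the data of its members, so the guarantee of an optimal learner cannot be applied to the coalition.

We instead use only inequalities that hold for all consistent hypotheses, and gain accuracy through a recursion on time. In the second half of each block of rounds, a monitor makes sure that new hypotheses seldom repeat the mistakes of the first half.

Let $R$ be the least integer with $256\cdot6^{-R}\le\epsilon$. There are $4K\cdot2^R$ rounds. For $0\le r\le R$, we divide them into $2^{R-r}$ consecutive *blocks of height $r$*, each of length $4K\cdot2^r$. A round is now called void for $i$ if any monitor declares it so. For a block $B$, define
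$$p_{i,B}(x)=\frac1{|B|}\,\big|\{t\in B:\ t\text{ is not void for }i\text{ and }h_t(x)\ne f^*(x)\}\big| .$$
Once $B$ has ended, this quantity can be evaluated on any labeled sample.

> **Algorithm 3: TreeDoubling**
>
> 1. For every block $B$ of height $r\ge1$, with first half $B_1$ and second half $B_2$, run a monitor $\mathcal M_B$ during $B_2$. It uses its own samples, and enrolls the players that have not yet dropped out of any monitor. Its parameters are
> $$T=|B_2|,\qquad a_r=6^{1-r}/126,\qquad \phi_i(h,(x,y))=p_{i,B_1}(x)\,\mathbf 1[h(x)\ne y].$$
> 2. In round $t$, choose by any fixed rule an $h_t\in\mathcal F$ consistent with the current training sets of all running monitors, and give it to these monitors.
> 3. Return the majority vote $g$ of all the $h_t$.

The levels will be specified below. We need the following weighted double-sample bound, which is proved in Appendix B.

**Lemma 5.** *Consider a monitor with losses $\phi_i(h,(x,y))=w_i(x)\mathbf 1[h(x)\ne y]$, for fixed functions $w_i:\mathcal X\to[0,1]$ with $\mathbb E_{D_i}w_i^4\le126a$. Suppose that all sizes are at least $4\lambda/a$. With probability at least $1-3kKe^{-\lambda}$, inequality (2) holds with $c_V=21d_V/a$ for all coalitions $V$ of its players, all levels $(\ell_i)_{i\in V}$, and all $h\in\mathcal F$ consistent with the sets $Z_{i,\ell_i}$, $i\in V$.*

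**Lemma 6.** *Suppose that $\lambda_r\ge\lambda+2(R-r)$, and that all sizes in monitors of height $r$ are at least $4\lambda_r/a_r$. With probability at least $1-6kKe^{-\lambda}$, both of the following hold.*

1. *For each $r$, the run of every monitor of height $r$ is $c$-bounded with $c_S=21d_S/a_r$.*
2. *Every player $i$ that never drops out has $\mathrm{err}_{D_i}(g)\le\epsilon$.*

*Proof.* Call a monitor $\mathcal M_B$ of height $r$ *ready* if $\mathbb E_{D_i}p_{i,B_1}^4\le6^{1-r}$ for all its players. Call it *successful* if its run is $c$-bounded and satisfies the conclusion of Lemma 1 with $\kappa=\frac12$.

Condition on the samples of all other monitors. This fixes the run up to the end of $B_1$, and hence the players and losses of $\mathcal M_B$. Later hypotheses depend on its holdout sets only through its moves. By Lemmas 1 and 5, the probability that $\mathcal M_B$ is ready but unsuccessful is at most $4kKe^{-\lambda_r}$. Summing over blocks gives at most
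$$4kKe^{-\lambda}\sum_{j\ge0}(2/e^2)^j\le6kKe^{-\lambda}.$$
Assume from now on that every ready monitor is successful.

We claim that if $B$ has height $r$ and player $i$ has not dropped out by the end of $B$, then
$$\mathbb E_{D_i}\,p_{i,B}^4\le6^{-r}. \tag{3}$$
This is trivial for $r=0$. For $r\ge1$, the claim for $B_1$ shows that $\mathcal M_B$ is ready, and so it is successful. Its training losses are zero, and therefore
$$\mathbb E_{D_i}[p_{i,B_1}p_{i,B_2}]\le\frac1{|B_2|}\sum_{\substack{t\in B_2\text{ not declared}\\ \text{void for }i\text{ by }\mathcal M_B}}\phi_i(h_t,D_i)\le6a_r=\frac{6^{1-r}}{21}.$$
For $u,v\in[0,1]$ we have $(u+v)^4\le u^4+v^4+14uv$. Since $p_{i,B}=(p_{i,B_1}+p_{i,B_2})/2$, the claim for the two halves gives
$$\mathbb E_{D_i}\,p_{i,B}^4\le\frac{6^{1-r}}{16}\Big(2+\frac{14}{21}\Big)=6^{-r}.$$
This proves (3). It also shows that all monitors are successful, which gives the first statement.

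Now let $B$ be the block of all rounds. There are fewer than $2^R$ monitors, and each declares at most $K$ rounds void for $i$. So at most a quarter of the rounds are void for $i$. If $g$ errs at $x$, then at least half of the $h_t$ err there, and hence $p_{i,B}(x)\ge1/4$. By (3) and Markov's inequality, $\mathrm{err}_{D_i}(g)\le256\cdot6^{-R}\le\epsilon$. ∎

For the main theorem, let $K=\lceil\log_2k\rceil+1$, $\lambda=\ln(6kK/\delta)$ and $\lambda_r=\lambda+2(R-r)$. Give each monitor of height $r$ the standard levels with $b=4\lambda_r/a_r$ and $c_i=21d_i/a_r$.

**Theorem 7.** *With these levels, Algorithm 3 satisfies both of the following with probability at least $1-\delta$.*

1. *Its output has $\mathrm{err}_{D_i}(g)\le\epsilon$ for every player $i$.*
2. *Every coalition $S$ has load $\displaystyle O\Big(\frac{\Lambda(|S|)\,d_S+|S|\ln(k/\delta)}{\epsilon}\Big)$.*

*Proof.* Assume the event of Lemma 6. By Lemma 3 nobody drops out, which gives the first property. There are $2^{R-r}$ monitors of height $r$, and $1/a_r=21\cdot6^r$. So Lemma 3 bounds $n(S)$ by a constant times
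$$\sum_{r=1}^R2^{R-r}6^r\big(\Lambda(|S|)d_S+|S|\lambda_r\big)=6^R\sum_{j=0}^{R-1}3^{-j}\big(\Lambda(|S|)d_S+|S|(\lambda+2j)\big).$$
The series converges, $6^R=O(1/\epsilon)$, and $\lambda=O(\ln(k/\delta))$. ∎

Applying the theorem to the $j$ most queried players shows that the $j$-th largest load is $O((\Lambda(j)d/j+\ln(k/\delta))/\epsilon)$. For fixed $p>1$, the sum $\sum_j(\Lambda(j)/j)^p$ is bounded independently of $k$. This gives the $\ell_p$ bound in the introduction.

**Personalized learning.** Here the factor $\Lambda(j)$ can be removed, and no dimension needs to be known. We work in stages, with $x=2^s\ln(12k/\delta)$ in stage $s=0,1,\dots$. Each stage runs Algorithm 3 afresh on the unfinished players, using a single level ($K=1$ and $\omega_1=1$). In monitors of height $r$ this level has size
$$m_r=\big\lceil4x(5/2)^{R-r}/a_r\big\rceil .$$
The players that never drop out during the stage receive its output and are finished.

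**Theorem 8.** *With probability at least $1-\delta$, the personalized algorithm satisfies both of the following.*

1. *Every player $i$ receives a function with error at most $\epsilon$ on $D_i$.*
2. *For every coalition $S$ and every $j\le|S|$, the $j$-th largest load in $S$ is $O\big((d_S/j+\ln(k/\delta))/\epsilon\big)$.*

*Proof.* Since $x\ge2$, we have $x(5/2)^{R-r}\ge x+2(R-r)$. So Lemma 6 applies to each stage with $\lambda=x$. The failure probabilities $6ke^{-x}$ sum to at most $\delta$. Assume that no stage fails. Then every finished player has error at most $\epsilon$.

By Lemma 2, at most $21d_S/(a_rm_r)$ members of $S$ drop out of a given monitor of height $r$. If all of $S$ is unfinished after a stage, it follows that
$$|S|\le\sum_{r=1}^R2^{R-r}\cdot\frac{21d_S}{4x}\Big(\frac25\Big)^{R-r}\le\frac{27d_S}{x}.$$
Hence some member of $S$ finishes in a stage with $x\le\max\{\ln(12k/\delta),\,54d_S/|S|\}$. Taking $S$ to be a singleton shows that everybody finishes.

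A stage costs each of its players at most $\sum_r2^{R-r}\cdot2m_r=O(x\sum_r5^{R-r}6^r)=O(x/\epsilon)$ samples. Since $x$ doubles between stages, every coalition $S$ has a member with load $O((d_S/|S|+\ln(k/\delta))/\epsilon)$. Apply this to the $j$ most queried members of $S$. ∎

Summing over $j$ gives $n(S)=O((d_S\ln(2|S|)+|S|\ln(k/\delta))/\epsilon)$. The logarithmic overhead thus appears as a harmonic sum of individual loads.

## 4 Lower Bound

Let $\mathrm{cost}(S)$ be the stand-alone sample complexity of a coalition $S$. This is the least $m$ for which some algorithm, sampling only from $S$, has the following guarantee. For every target and all distributions on the domains $\mathcal X_i$, with probability $1-\delta$ it draws at most $m$ samples and is $\epsilon$-accurate for all members of $S$. The algorithm may know the domains and may be personalized.

**Theorem 9.** *The following hold for every class $\mathcal F$.*

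1. *For all domains and every coalition with $d_S\ge2|S|$, we have $\mathrm{cost}(S)=\Omega(d_S/\epsilon)$.*
2. *Let $\mathcal X_i=\mathcal X$ and $1\le j\le\min\{k,d-1\}/2$. Suppose that on every instance, with probability $1-\delta$, an algorithm (possibly personalized) is $\epsilon$-accurate for all players and has $j$-th largest load at most $N$. Then $N=\Omega(d/(j\epsilon))$.*

*Proof.* Both parts use points $o_i\in\mathcal X_i$ and disjoint sets $U_i\subseteq\mathcal X_i$ of *light* points. The union $U$ of the $U_i$ will be shattered by a subclass whose members agree on all the $o_i$. The distribution $D_i$ spreads mass $8\epsilon$ evenly on $U_i$ and puts the rest on $o_i$. If $U_i$ is empty, it puts all its mass on $o_i$. We draw the target from the subclass so that its labels on $U$ are independent and uniform.

An accurate function for $i$ errs on at most $|U_i|/8$ points of $U_i$. Given the transcript of an algorithm, the labels of unseen light points remain independent and uniform. This yields the following observation.

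(∗) Suppose that the transcript determines a set of players that owns some light points, at least half of which are unseen. Then, with conditional probability at least $1/2$, the outputs err on at least a quarter of its light points, and the algorithm is inaccurate.

*Part 1.* Choose the $o_i$ arbitrarily. Take a shattered set of size $d_S$ in the domains of $S$, and $2^{d_S}$ functions that realize its labelings. At least $2^{d_S-|S|}\ge2^{d_S/2}$ of them agree on all the $o_i$, $i\in S$. Since $\sum_{q\le d_S/10}\binom{d_S}{q}\le2^{0.47d_S}$, Sauer's lemma shows that these functions shatter a subset $U$ of size greater than $d_S/10$. Assign each point of $U$ to a member whose domain contains it.

Suppose that $m\le|U|/(64\epsilon)$. The first $m$ samples contain at most $|U|/8$ light points in expectation, and more than $|U|/2$ with probability at most $1/4$. By (∗), the algorithm is accurate and stops within $m$ samples with probability at most $3/4<1-\delta$.

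*Part 2.* Take a shattered set of size $d$. Use one of its points, with label $0$, as every $o_i$. Give each of the first $2j$ players $u=\lfloor(d-1)/(2j)\rfloor$ light points, and give the others none.

Suppose that $N\le u/(128\epsilon)$, and generate each player's stream of samples in advance. The first $N$ samples of these $2j$ streams contain at most $ju/8$ light points in expectation, and more than $ju/2$ with probability at most $1/4$. If the $j$-th largest load is at most $N$, then $j$ of these players have load at most $N$. They own $ju$ light points. By (∗), the stated guarantee again holds with probability at most $3/4$. ∎

**Corollary 10.** *For every class and all domains, with probability at least $1-\delta$, the algorithm of Theorem 7 is accurate for all players and every coalition satisfies*
$$n(S)\le O(\Lambda(|S|))\cdot\mathrm{cost}(S)+O\big(|S|\ln(k/\delta)/\epsilon\big).$$

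*Proof.* If $d_S\ge2|S|$, combine Theorems 7 and 9. Otherwise $\Lambda(|S|)d_S\le2|S|\ln(2k)$, and the additive term suffices. ∎

**Corollary 11.** *There is a universal constant $C$ for which the following holds. Let $\mathcal X_i=\mathcal X$, let $\mathcal F$ be any class of VC dimension $d\ge3$, and let $m\ge C(d\ln k+k\ln(k/\delta))/\epsilon$ be an integer. Among $(\epsilon,\delta)$-PAC collaborative learners that draw at most $m$ samples, the optimal worst-case balance ratio is*
$$\Theta\Big(1+\frac{kd}{\epsilon m}\Big).$$

*Proof.* The ratio is always at least $1$. If it is at most $\rho$, then every load is at most $\rho m/k$. Theorem 9 with $j=1$ gives $\rho=\Omega(kd/(\epsilon m))$.

For the upper bound, run the algorithm of Theorem 7, and stop it if it is about to violate its bound for a singleton or for $[k]$. This happens only on its failure event. The total is now at most $m$, and every load is at most $N=O((d+\ln(k/\delta))/\epsilon)$. Keep querying a least queried player until the total is $m$. The largest load is then at most $\max\{N,\lceil m/k\rceil\}$, and $k\ln(k/\delta)/(\epsilon m)=O(1)$. ∎

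At the budget $m=C(d+k)\ln(k/\delta)/\epsilon$ of [6], the optimal ratio is therefore $\Theta(1+\min\{d,k\}/\ln(k/\delta))$.

## 5 Conclusion

We have shown that one collaborative learner can charge every coalition nearly its own sample complexity, without knowing the distributions. This determines the optimal balance ratio at the sample complexity of [6] and at all larger budgets. Two questions remain.

1. Do the bounds of Theorem 8 hold when all players must receive the same classifier? A negative answer would separate personalized from centralized learning.
2. When $k$ is much larger than $d$, how far can the additive cost $\ln(k/\delta)/\epsilon$ per player be reduced while keeping the guarantee for all coalitions?

## References

[1] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *COLT*, 2024.

[2] P. Awasthi, N. Haghtalab, and E. Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. In *COLT*, 2023.

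[3] A. Blum, N. Haghtalab, R. L. Phillips, and H. Shao. One for one, or all for all: Equilibria and optimality of collaboration in federated learning. In *ICML*, 2021.

[4] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. In *NIPS*, 2017.

[5] A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. In *ICML*, 2015.

[6] J. Chen, Q. Zhang, and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. In *NeurIPS*, 2018.

[7] L. Cohen and H. Shao. Incentivized collaboration in active learning. arXiv:2311.00260, 2023.

[8] K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. In *AAAI*, 2021.

[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015.

[10] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Inf. Comput.*, 82(3):247–261, 1989.

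[11] N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. In *NeurIPS*, 2022.

[12] N. Haghtalab, O. Montasser, and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.

[13] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17(38):1–15, 2016.

[14] H. L. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. In *NeurIPS*, 2018.

[15] B. Peng. The sample complexity of multi-distribution learning. In *COLT*, 2024.

[16] A. D. Procaccia, H. Shao, and I. Shapira. Incentives in federated learning with heterogeneous agents. arXiv:2509.21612, 2025.

[17] D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

[18] H. U. Simon. An almost optimal PAC algorithm. In *COLT*, 2015.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

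[20] Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. In *COLT*, 2024.

## A Concentration and VC Bounds

**Proposition 12 (Hoeffding and Chernoff).** *Let $Y$ be a sum of $n$ independent variables in $[0,1]$, with mean $\mu$. Each of the events $Y>\mu+an$ and $Y<\mu-an$ has probability at most $e^{-2a^2n}$. Also, $\Pr[Y<\mu/2]\le e^{-\mu/8}$, and $\Pr[Y>2\nu]\le e^{-\nu/3}$ for every $\nu\ge\mu$.*

**Proposition 13 (McDiarmid).** *Let $G$ be a function of $n$ independent variables that changes by at most $1$ when one of them changes. Then $\Pr[G>\mathbb EG+\theta]\le e^{-2\theta^2/n}$ for every $\theta>0$.*

**Proposition 14 (see [19, Section 8.3]).** *A binary class of VC dimension at most $d$ has at most $\sum_{j\le d}\binom nj$ patterns on $n$ points (Sauer's lemma). This sum is at most $\xi^{-d}(1+\xi)^n\le\xi^{-d}e^{\xi n}$ for every $\xi\in(0,1]$. Moreover, for any $n$ labeled points,*
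$$\mathbb E_\sigma\sup_h\sum_{j=1}^n\sigma_j\mathbf 1[h(x_j)\ne y_j]=O(\sqrt{dn}).$$

## B Proof of Lemma 5

We may assume $kKe^{-\lambda}\le1/2$, since otherwise there is nothing to prove. Give each sample $x$ of player $i$ the weight $w_i(x)$. By the Chernoff bound, except with probability $kKe^{-\lambda}$,
$$\sum_{x\in Z_{i,\ell}}w_i(x)^4+\sum_{x\in Z'_{i,\ell}}w_i(x)^4\le504\,a\,m_{i,\ell}\qquad\text{for all }i,\ell. \tag{4}$$
We may generate $Z_{i,\ell}$ and $Z'_{i,\ell}$ by drawing $m_{i,\ell}$ pairs of samples, and tossing a fair coin for each pair to decide which member goes to the holdout set. Event (4) depends only on the pairs. Condition on pairs that satisfy it.

Fix $V$ and its levels, and let $M=\sum_{i\in V}m_{i,\ell_i}$, so that $\lambda|V|\le aM/4$. For $q\ge1$, let $P_q$ consist of those of the $2M$ samples, counted with multiplicity, whose weight exceeds $2^{-q}$. By (4), $|P_q|\le504\cdot16^q aM$. Let $\Pi_q$ be the number of error patterns of $\mathcal F$ on $P_q$. All these samples lie in the domains of $V$. Proposition 14 with $\xi=2^{-11}16^{-q}$ therefore gives
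$$\log_2\Pi_q\le(11+4q)\,d_V+aM/2 .$$

For a fixed pattern with $s$ errors, the probability that all its errors go to holdout sets is at most $2^{-s}$. Hence, except with probability $2^{-q}e^{-\lambda|V|}$, every $h$ consistent with the training sets makes at most
$$s_q=\log_2\Pi_q+q+\lambda|V|\log_2e\le(11+4q)\,d_V+q+aM$$
errors on $P_q$. This holds for all $q\ge1$ at once, except with probability $e^{-\lambda|V|}$.

Every $w\in[0,1]$ satisfies $w\le\sum_{q\ge1}2^{-q}\mathbf 1[w>2^{-q}]$. For a consistent $h$, the sum $\sum_{i\in V}m_{i,\ell_i}\mathrm{gap}_{i,\ell_i}(h)$ is the total weight of its errors. Using $\sum_{q\ge1}2^{-q}=1$ and $\sum_{q\ge1}q2^{-q}=2$, we obtain
$$\sum_{i\in V}m_{i,\ell_i}\,\mathrm{gap}_{i,\ell_i}(h)\le\sum_{q\ge1}2^{-q}s_q\le19d_V+2+aM\le21d_V+aM .$$
This is (2) with $c_V=21d_V/a$. A union bound over coalitions and levels costs $\sum_{v\ge1}(kKe^{-\lambda})^v\le2kKe^{-\lambda}$. Adding the failure probability of (4) completes the proof. ∎
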